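# Two Oracles for One Constraint Set: Optimal Rates beyond Gauge Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a smooth convex function can be minimized over a strongly convex set when an algorithm can both optimize linear functions over the set and differentiate its gauge. This is the access used by the linearly convergent Gauge Frank-Wolfe method of Wang, Abernethy and Levy, and lower bounds for Frank-Wolfe-type methods do not cover it. For strongly convex objectives, we show that the optimal dimension-free rate is $\Theta(T^{-5})$. Neither oracle achieves this alone: linear optimization is limited to $T^{-4}$, and the gauge to $T^{-1}$. Our lower bound holds for randomized algorithms and, for well-rounded sets, is tight in the smoothness, condition number and curvature. When the squared gauge is also smooth, we reduce the dependence of the linear rate on its condition number from a square root to a fourth root, which is optimal for deterministic algorithms.

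## 1 Introduction

This paper asks what can be gained by accessing a constraint set from the primal and the dual side at once. Given a smooth convex function $f$ and a convex body $\mathcal K\subset\mathbb R^d$, we seek $x\in\mathcal K$ with small error $\operatorname{err}(x):=f(x)-\min_{\mathcal K}f$, without projecting onto $\mathcal K$.

Wang, Abernethy and Levy [WAL21] obtain methods for this problem from no-regret dynamics in the *Fenchel game*. Their Gauge Frank-Wolfe method has rate $O(T^{-2})$ on strongly convex sets. A second version converges linearly when $f$ is suitably strongly convex and the squared gauge $\gamma_{\mathcal K}^2$ is smooth. That version differentiates $f$ minus a multiple of $\gamma_{\mathcal K}^2$, so it uses normal vectors of $\mathcal K$ as well as a linear minimization oracle (LMO).

With an LMO alone, the optimal rate on strongly convex sets is now known to be $T^{-4}$ [GL26, P26b]. This leaves two questions about the two-oracle model. What rate is possible without smoothness of the gauge? And with smoothness, what is the best linear rate? We answer both; see Table 1.

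Here is where the exponent 5 comes from. Let $G$ be the gradient norm at the solution. Ignoring the other parameters, $T$ separation queries reduce the error to $G^2/T$, which is useful when $G$ is small. An optimistic dynamic with $T$ linear minimizations multiplies the error by $1/(GT^2)$, which is useful when $G$ is large. Running the first method once and the second twice cancels $G$:
$$\frac{G^2}{T}\cdot\frac1{GT^2}\cdot\frac1{GT^2}=\frac1{T^5}.$$
The harder task is to show that no interleaving of the oracles does better. We start from points that hide the solution from an LMO and constraints that hide it from a gauge oracle. We then construct a strongly convex body between them that hides it from both.

Section 3 gives three subroutines, and Section 4 combines them. Section 5 proves the lower bound, and Section 6 treats linear rates.

## 2 Preliminaries

**Table 1.** Results for smooth, strongly convex $f$ and strongly convex $\mathcal K$. Here $\kappa$ and $\chi$ are the condition numbers of $f$ and $\gamma_{\mathcal K}^2$. The last row counts calls per digit of accuracy.

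| Access to $\mathcal K$ | Earlier guarantee | This paper |
|---|---|---|
| LMO | $O(T^{-2})$ [GH15, WAL21]; $\Theta(T^{-4})$ [GL26, P26b] | |
| LMO and gauge | $O(T^{-4})$, from the LMO alone | $\Theta(T^{-5})$, Thms. 5 and 6 |
| LMO and gauge, $\gamma_{\mathcal K}^2$ smooth | at best $O(\sqrt{\kappa\chi})$ in [WAL21] | $\Theta(\sqrt\kappa+(\kappa\chi)^{1/4})$, Thms. 11 and 12 |

### 2.1 Convex analysis

**Smoothness and strong convexity.** Norms are Euclidean, $B$ is the closed unit ball, and $B(c,t)=c+tB$. The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\in[1,\infty]$. Let $x^*$ minimize $f$ on $\mathcal K$, and put $y^*=\nabla f(x^*)$ and $G=\|y^*\|$. Every $x\in\mathcal K$ has $\langle y^*,x-x^*\rangle\ge0$, and hence
$$\tfrac\mu2\|x-x^*\|^2\le\operatorname{err}(x),\qquad \|\nabla f(x)-y^*\|^2\le2L\operatorname{err}(x).\tag{1}$$

**Strongly convex sets.** A body is *$\lambda$-strongly convex* if it is an intersection of balls of radius at most $1/\lambda$. This agrees with the definition in [WAL21]; see [V82]. If $s$ maximizes $\langle w,\cdot\rangle$ over such a body and $\|w\|=1$, then [V82]
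$$\mathcal K\subseteq B(s-w/\lambda,1/\lambda),\quad\text{that is,}\quad\langle w,s-x\rangle\ge\tfrac\lambda2\|x-s\|^2\quad(x\in\mathcal K).\tag{2}$$
In particular, $s$ is unique and depends continuously on $w$. We assume $rB\subseteq\mathcal K\subseteq RB$ and write $\rho=R/r$. The gauge is $\gamma_{\mathcal K}(x)=\inf\{t>0:x\in t\mathcal K\}$.

### 2.2 Oracles

- The *LMO* returns $\operatorname{argmin}_{x\in\mathcal K}\langle\theta,x\rangle$.
- The *gauge oracle* returns $\gamma_{\mathcal K}(x)$ and a subgradient.
- The *separation oracle* either reports $x\in\mathcal K$ or, for $x\notin\mathcal K$, returns a unit vector $g$ with $\langle g,z-x\rangle\le0$ for all $z\in\mathcal K$.

One gauge call simulates a separation call. Our $T^{-5}$ algorithm needs only the weaker oracle, while our lower bounds allow the stronger one. Algorithms know $L,\mu,\lambda,r,R$. Constants in $O(\cdot)$ are absolute in all statements below. We also use the Frank-Wolfe guarantee of error $O(LR^2/T)$ after $T$ steps [J13, WAL21].

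## 3 Three subroutines

### 3.1 Optimistic Follow the Leader on a curved set

Let $h$ be convex and $L$-smooth. In its Fenchel game, with payoff $\langle x,y\rangle-h^*(y)$, we let the $x$-player move first and use no regularizer.

**Algorithm 1.** Given $h$, $m>0$ and $x_0\in\mathcal K$, set $\alpha_0=2L/m$, $\alpha_t=t$ for $t\geq1$, $A_t=\sum_{s=0}^t\alpha_s$, $\bar x_0=x_0$ and $y_0=\nabla h(x_0)$. Play $n$ rounds and output $\bar x_n$.

| Iterative description | Game description |
|---|---|
| $\theta_t=\frac{2}{t(t+1)}\big(\sum_{s=1}^{t-1}sy_s+ty_{t-1}\big)$ | the $x$-player guesses $y_{t-1}$ |
| $x_t=\operatorname{argmin}_{x\in\mathcal K}\langle\theta_t,x\rangle$ | and plays OptimisticFTL |
| $\bar x_t=\frac1{A_t}\sum_{s=0}^t\alpha_sx_s,\quad y_t=\nabla h(\bar x_t)$ | the $y$-player plays FTL$^+$, including round $0$ |

Each $\theta_t$ is a convex combination of $y_0,\dots,y_{t-1}$. Call round $t$ *curved* if $\langle\theta_t,x-x_t\rangle\ge\frac m2\|x-x_t\|^2$ for all $x\in\mathcal K$. By (2), this holds whenever $\lambda\|\theta_t\|\ge m$.

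**Lemma 1.** *If rounds $1,\dots,n$ are curved, then*
$$h(\bar x_n)-\min_{\mathcal K}h\le\min\Big\{1,\frac{4L}{mn^2}\Big\}\big(h(x_0)-\min_{\mathcal K}h\big).$$

*Proof.* Let $u$ minimize $h$ on $\mathcal K$. Put $d_t=y_t-y_{t-1}$, $\Theta_t=\sum_{s=1}^tsy_s$ and $\omega_t=\min_{\mathcal K}\langle\Theta_t,\cdot\rangle$. Since $\Theta_t=\frac{t(t+1)}2\theta_t+td_t$, every $x\in\mathcal K$ satisfies
$$\langle\Theta_t,x-x_t\rangle\ge\tfrac{mt^2}4\|x-x_t\|^2+t\langle d_t,x-x_t\rangle\ge-\|d_t\|^2/m.$$
Thus $\omega_t\ge\omega_{t-1}+t\langle y_t,x_t\rangle-\|d_t\|^2/m$. Summing bounds the regret of the $x$-player:
$$\sum_{t=1}^nt\langle y_t,x_t-u\rangle\le\frac1m\sum_{t=1}^n\|d_t\|^2.$$
Let $e_t=h(\bar x_t)-h(u)$. Smoothness and convexity give $e_t-e_{t-1}\le\langle y_t,\bar x_t-\bar x_{t-1}\rangle-\|d_t\|^2/(2L)$ and $e_t\le\langle y_t,\bar x_t-u\rangle$. Adding these with weights $A_{t-1}$ and $t$ yields
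$$A_te_t-A_{t-1}e_{t-1}\le t\langle y_t,x_t-u\rangle-\frac{A_{t-1}}{2L}\|d_t\|^2.$$
As $A_{t-1}/(2L)\ge1/m$, summation gives $A_ne_n\le\alpha_0e_0$. ∎

**Corollary 2.** *Suppose $G\ge M/4>0$ and $\operatorname{err}(x_0)\le M^2/(128L)$. Then Algorithm 1 with $h=f$ and $m=\lambda M/8$ multiplies the error by at most $\min\{1,32L/(\lambda Mn^2)\}$.*

*Proof.* Suppose all rounds before $t$ are curved. By Lemma 1 and (1), $y_0,\dots,y_{t-1}$ lie within $M/8$ of $y^*$. Hence $\|\theta_t\|\ge M/8$, and round $t$ is curved too. ∎

### 3.2 Halving the error with a separation oracle

The next two lemmas take a point $x_0\in\mathcal K$ and positive numbers $M,\Delta$ with
$$G\le M,\qquad\operatorname{err}(x_0)\le\Delta\le M^2/L.\tag{3}$$
Both procedures return the best feasible point they encounter, so neither increases the error.

**Lemma 3.** *Under (3) and $\mu>0$, error $\Delta/2$ can be reached in at most $160\rho^2M^2/(\mu\Delta)$ steps, each using one separation call and at most one first-order call to $f$.*

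*Proof.* Put $\tau=\Delta/(8MR)$. If $\tau>1$, then $LR<M/8$, and $\operatorname{err}(0)\le MR+LR^2/2\le\Delta/2$, so the origin suffices.

Otherwise let $u=(1-\tau)x^*$ and $\sigma=\tau r=\Delta/(8M\rho)$. Then $B(u,\sigma)\subseteq\mathcal K$ and $\operatorname{err}(u)\le M\tau R+L\tau^2R^2/2\le\Delta/4$. Starting at $x_0$, iterate
$$x\leftarrow\begin{cases}x-\sigma g&\text{if the oracle returns }g,\\ x-\eta\nabla f(x)&\text{if }x\in\mathcal K,\end{cases}\qquad\eta=\frac{\Delta}{16M^2}.$$
In the first case $\langle g,x-u\rangle\ge\sigma$, so $\|x-u\|^2$ decreases by at least $\sigma^2$.

In the second case, suppose $e=\operatorname{err}(x)>\Delta/2$. Then $\langle\nabla f(x),x-u\rangle\ge e/2$. By (1) and (3), $\|\nabla f(x)\|^2\le2M^2+4Le\le8M^2e/\Delta$. The decrease is therefore at least $\eta e-8\eta^2M^2e/\Delta=\eta e/2\ge\sigma^2$.

Initially, $\|x_0-u\|\le\sqrt{2\Delta/\mu}+\Delta/(8M)\le(\sqrt2+\frac18)\sqrt{\Delta/\mu}$. So at most $152\rho^2M^2/(\mu\Delta)$ steps precede a feasible point of error at most $\Delta/2$. The claim follows because $\rho^2M^2/(\mu\Delta)\ge1$. ∎

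### 3.3 Halving the error with an LMO

This subroutine is needed only for the sharp dependence on $\kappa$. It treats $f$ as known and counts only calls that access $\mathcal K$.

**Lemma 4.** *Under (3), with $f$ known, error $\Delta/2$ can be reached with $O(\sqrt{M/(\lambda\Delta)})$ LMO calls.*

*Proof.* It suffices to reach $2\Delta/3$ and then repeat once. Let $S=\{x:f(x)\le f(x_0)-\Delta/2\}$. If $S\cap\mathcal K=\emptyset$, then $x_0$ already suffices. The procedure below has a predetermined budget, so we may assume in its analysis that $S$ meets $\mathcal K$.

The function $h=\frac12\operatorname{dist}(\cdot,S)^2$ is convex and $1$-smooth, with gradient $x-\Pi_Sx$, where $\Pi_S$ denotes projection. Given a feasible point within distance $D$ of $S$, run Algorithm 1 on $h$ with $m=\lambda D/2$ for $\lceil\sqrt{32/(\lambda D)}\rceil$ rounds.

By convexity, each $\theta_t$ is a known point of $\mathcal K$ minus a point of $S$. If some $\|\theta_t\|<D/2$, we have halved the distance bound. Otherwise all rounds are curved, and Lemma 1 halves it. Starting at $D=2/\lambda$, we reach distance $D_*=\Delta/(16M)$ with $O((\lambda D_*)^{-1/2})$ calls.

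The error $e$ of the resulting point satisfies, by convexity and (1),
$$e-\frac\Delta2\le(M+\sqrt{2Le})D_*\le\frac\Delta{16}+\frac e8+4LD_*^2\le\frac e8+\frac{5\Delta}{64}.$$
Hence $e\le37\Delta/56<2\Delta/3$. ∎

### 3.4 Related works

Pairing an optimistic player with FTL$^+$ follows [WAL21, C19], and replacing regularization by curvature follows [HLGS16]. A different optimistic Frank-Wolfe method appears in [MP25], and accelerated LMO methods for curved sets appear in [GL26, P26b]. Lemma 3 adapts Polyak's switching method [P67]. Lemma 4 borrows the use of level sets from [LNN95].

## 4 A method with rate $T^{-5}$

Call $(x,M)$ *valid* if $x\in\mathcal K$, $G\le M$ and $\operatorname{err}(x)\le M^2/L$. From a valid pair, the costs of successive halvings grow geometrically. A budget of $n$ steps therefore gives
$$\operatorname{err}\le\frac{320\rho^2M^2}{\mu n}\quad\text{by Lemma 3},\qquad \operatorname{err}=O\Big(\frac M{\lambda n^2}\Big)\quad\text{by Lemma 4}.\tag{4}$$

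**Algorithm 2.** Start with $x=0$ and $M=\|\nabla f(0)\|+LR$.

1. Perform seven halvings, so that $\operatorname{err}(x)\le M^2/(128L)$. If $\|\nabla f(x)\|<3M/8$, replace $M$ by $M/2$ and repeat this step.
2. Spend $n$ steps on further halvings.
3. Run Algorithm 1 twice in succession, with $h=f$, $m=\lambda M/8$ and $n$ rounds each.

**Theorem 5.** *Let $\mathcal K$ be $\lambda$-strongly convex. The following guarantees are achieved deterministically with an LMO and a separation oracle.*

*(a) If $\mu>0$, then $T\ge2$ calls in total, including first-order calls to $f$, give*
$$\operatorname{err}=O\Big(\frac{\kappa\rho^2L}{\lambda^2T^5}+LR^2e^{-c_0T/(\kappa\rho^2)}\Big)$$
*for an absolute constant $c_0>0$.*

*(b) If $f$ is known and $\mu\ge0$, then $T\ge1$ calls give*
$$\operatorname{err}=O\Big(L\min\Big\{\frac{R^2}T,\ \frac1{\lambda^2T^4},\ \frac{\kappa\rho^2}{\lambda^2T^5}\Big\}\Big).$$

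*Proof.* The initial pair is valid, since $G\le\|\nabla f(0)\|+LR$ and $\operatorname{err}(0)\le R\|\nabla f(0)\|$. At each test in Step 1, (1) shows that $\|\nabla f(x)\|$ is within $M/8$ of $G$. If the step repeats, then $G\le M/2$, so the new pair is valid. If it ends, then $G\ge M/4$, and Corollary 2 applies to both runs of Step 3. With Lemma 3 in Step 2, the final error is then at most
$$\frac{320\rho^2M^2}{\mu n}\Big(\frac{32L}{\lambda Mn^2}\Big)^2=O\Big(\frac{\kappa\rho^2L}{\lambda^2n^5}\Big).\tag{5}$$
It remains to control Step 1. Take $n$ to be a small constant fraction of $T$.

(a) Use Lemma 3 throughout, and stop if Step 1 has not ended after $n$ steps. One pass of Step 1 costs $O(\kappa\rho^2)$ steps. If the budget does not allow one pass, a single Frank-Wolfe step meets the bound.

Otherwise, stopping early means that $M$ was halved $k=\Omega(T/(\kappa\rho^2))$ times, with $k\ge1$. Its initial value then satisfies $M_0\le G+2LR\le M_0/2+2LR$. Validity gives $\operatorname{err}\le16LR^24^{-k}$.

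(b) Frank-Wolfe gives the first term. It also covers bounded $T$, since we may assume $R\le2/\lambda$.

For the other terms, use Lemma 4 in Step 1, and leave that step early if $M\le L/(\lambda n^2)$. A pass costs $O(\sqrt{L/(\lambda M)})$ calls, so all passes cost $O(n)$. In Step 2, run both procedures of (4) and keep the better point, omitting Lemma 3 if $\mu=0$.

If Step 1 was left early, skip Step 3. The error is at most $\min\{M^2/L,\,320\rho^2M^2/(\mu n)\}$, which gives both terms. Otherwise (5) gives the third term. The second bound in (4), multiplied by $32L/(\lambda Mn^2)$, gives the second. ∎

An interior point need not be supplied. If $\mathcal K$ has diameter $D$, two LMO calls find an inscribed ball of radius at least $\lambda^3D^4/128$ [P26b, Lemma 2.3]. Thus, for fixed $L,\mu,\lambda,D$, part (a) gives rate $T^{-5}$ on the same class for which [P26b] proves an $\Omega(T^{-4})$ bound with an LMO alone.

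## 5 A matching lower bound

**Theorem 6.** *Let $T\ge1$, $0\le\mu\le L$ and $0<\lambda R\le1/4$. There are an $L$-smooth, $\mu$-strongly convex quadratic $f$ and a distribution over centrally symmetric, $\lambda$-strongly convex bodies with $\frac R4B\subseteq\mathcal K\subseteq RB$, equipped with oracles, for which the following holds. Every randomized algorithm that knows $f$ and makes $T$ calls to the LMO and the gauge oracle returns, with probability at least $1/2$, a point that is infeasible or has*
$$\operatorname{err}\ge c_1L\min\Big\{\frac{R^2}T,\ \frac1{\lambda^2T^4},\ \frac\kappa{\lambda^2T^5}\Big\}.$$
*Here $c_1>0$ is absolute, and the dimension is polynomial in $T$ and $1/(\lambda R)$.*

This matches Theorem 5(b) for every fixed $\rho\ge4$; we do not determine the optimal dependence on $\rho$. The transition from $T^{-4}$ to $T^{-5}$ occurs at $T\asymp\kappa$. Letting $\lambda\to0$ shows that the two oracles together cannot beat $1/T$ on general well-rounded bodies. The theorem also rules out a dimension-free linear rate for Gauge Frank-Wolfe without further assumptions, such as smoothness of the gauge.

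### 5.1 Points and constraints

By scaling, take $L=1$ and $R=2$, so that $\lambda\le1/8$. Set
$$n=2T,\qquad\hat\kappa=\min\{\kappa,T\},\qquad\nu=\min\Big\{\frac1{400\lambda n^2},\frac1{\sqrt{\hat\kappa}}\Big\},\qquad\delta=\frac{\hat\kappa\nu}{54n^2}.$$
With $\mu_1=1$ and $\mu_2=1/\hat\kappa$, define $\xi,\zeta,a,b\in\mathbb R^2$ by
$$\xi_i=\sqrt{\frac{\nu\delta}{\mu_i+2\lambda\nu}},\qquad\zeta_i=\frac\delta{\xi_i},\qquad a=(5n\xi_1,0),\qquad b=(\zeta_1,5n\zeta_2).$$
Since $2\lambda\nu\le\mu_2$, we have $\nu\delta/(2\mu_i)\le\xi_i^2\le\nu\delta/\mu_i$ and $\zeta_i^2\le2\mu_i\delta/\nu$. Consequently
$$\begin{gathered}\|\xi\|^2\le\|a\|^2\le\frac\delta{16\lambda},\qquad n\|\xi\|^2+\|a\|^2\le27n^2\nu\delta\le\frac12,\\ n\|\zeta\|^2+25n^2\zeta_2^2\le\frac{54n^2\delta}{\hat\kappa\nu}=1,\qquad n\delta\le\frac1{50}.\end{gathered}\tag{6}$$

We work in $\mathbb Re_0\oplus\mathbb R^N\oplus\mathbb R^N$, where $N>n+1$ is chosen later. *Block $k$* of $x$ is $x_{[k]}=(x_{1,k},x_{2,k})$, with one coordinate from each copy of $\mathbb R^N$. For $z\in\mathbb R^2$, let $z^{(k)}$ equal $z$ in block $k$ and zero elsewhere. Let $E_j$ be the span of $e_0$ and the first $j$ blocks.

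For $1\le k\le n+1$, put
$$v_k=e_0+\sum_{i<k}\xi^{(i)}+a^{(k)},\qquad q_k=e_0-\sum_{i<k}\zeta^{(i)}-b^{(k)},$$
omitting $a^{(k)}$ and $b^{(k)}$ when $k=n+1$. By (6), $\|v_k\|^2\le\|v_{n+1}\|^2+\|a\|^2\le3/2$ and $\|q_k\|^2\le2$. Our points and constraints are
$$p_k=\beta_kv_k,\qquad Q_k=\{x:|\langle q_k,x\rangle|+\lambda\|x\|^2\le\ell_k\},$$
where
$$\beta_k=1+(n+1-k)\delta,\qquad\ell_k=1-2n\delta+\lambda\|v_{n+1}\|^2-(n+1-k)\delta.$$
Note that $p_k\in2B$. Let $H$ be the identity on $e_0$, and $\mu_i$ times the identity on copy $i$ of $\mathbb R^N$. The objective is
$$f(x)=\tfrac12\langle x-x^\circ,H(x-x^\circ)\rangle,\qquad x^\circ=(1+\nu+2\lambda\nu)e_0.$$

**Lemma 7.** *Each $Q_j$ is $\lambda$-strongly convex and contains $\frac12B$ and every $\pm p_k$. The point $p_{n+1}$ minimizes $f$ on $Q_{n+1}$.*

*Proof.* The set $Q_j$ is the intersection of two balls with centers $\pm q_j/(2\lambda)$ and squared radius $\ell_j/\lambda+\|q_j\|^2/(4\lambda^2)\le\lambda^{-2}$. It contains $\frac12B$ because $\sqrt2/2+\lambda/4\le1-3n\delta$.

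We have $\langle\xi,\zeta\rangle=2\delta$, $\langle a,\zeta\rangle=\langle a,b\rangle=5n\delta$ and $\langle\xi,b\rangle=(5n+1)\delta$. Hence $0\le\langle q_j,v_k\rangle\le1-5n\delta$ unless $j=k=n+1$. For these pairs, (6) gives
$$\begin{aligned}|\langle q_j,p_k\rangle|+\lambda\|p_k\|^2&\le(1+n\delta)(1-5n\delta)+\lambda(1+3n\delta)(\|v_{n+1}\|^2+\|a\|^2)\\&\le1-4n\delta+\lambda\|v_{n+1}\|^2+\tfrac1{16}\delta+\tfrac9{16}n\delta\ \le\ \ell_j.\end{aligned}$$
For $j=k=n+1$, the constraint holds with equality and $\langle q_{n+1},p_{n+1}\rangle>0$. Finally, the definition of $\xi$ gives $-\nabla f(p_{n+1})=\nu(q_{n+1}+2\lambda p_{n+1})$, which is the optimality condition. ∎

Put $\eta=\min\{\delta/8,\ \xi_1/4,\ \lambda\|a\|/2\}$ and define the closed symmetric cones
$$W_k=\Big\{x:\ x_{i,k}^2\le\eta^2\sum_{l\ge k}x_{i,l}^2\ \text{ for }i=1,2\Big\}.$$
A vector $x\in W_k$ has $\|x_{[k]}\|\le\eta\|x\|$. A query made before block $k$ is discovered will lie in $W_k$ with high probability.

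**Lemma 8.** *Let $k\le n$.*

*(i) $2B\cap Q_k\cap W_k\cap W_{k+1}\subseteq Q_{k+1}$.*

*(ii) If $B(c,1/\lambda)$ contains $\frac12B$ and $p_k$, and $\|c_{[k]}\|,\|c_{[k+1]}\|\le2\|a\|$, then it contains $p_{k+1}$.*

*Proof.* (i) The vector $q_{k+1}-q_k$ has norm at most $2\sqrt2$ and is supported on blocks $k,k+1$. For $x$ in the left-hand set, $|\langle q_{k+1}-q_k,x\rangle|\le8\eta\le\ell_{k+1}-\ell_k$.

(ii) Since $\|c\|\le1/\lambda-1/2$, we have $\Gamma:=\lambda^{-2}-\|c\|^2\ge0.96/\lambda$. The ball contains $p_k$ exactly when
$$\psi_k:=\beta_k\|v_k\|^2-2\langle v_k,c\rangle-\Gamma/\beta_k\le0.$$
Now $\|v_{k+1}\|^2\le\|v_k\|^2+\|\xi\|^2$ and $|\langle v_{k+1}-v_k,c\rangle|\le6\|a\|^2$. Using $1\le\beta_{k+1}<\beta_k\le1.02$ and (6),
$$\psi_{k+1}-\psi_k\le\beta_k\|\xi\|^2+12\|a\|^2-\frac{\Gamma\delta}{\beta_k\beta_{k+1}}\le14\|a\|^2-\frac{0.9\,\delta}\lambda\le0.\qquad∎$$

### 5.2 A body between the points and the constraints

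At stage $j$ we answer all queries in $W_j$ at once. Gauge queries are answered by an outer body $D_j$, and linear queries by an inner body $P_j$. We record the points and supporting balls that certify these answers. The next stage keeps the points, and the centers of balls, that lie in $W_{j+1}$.

Formally, let $C_0=\emptyset$. For $j=1,\dots,n+1$, define
$$C_j^-=C_{j-1}\cap W_j,\qquad D_j=2B\cap\bigcap_{i\le j}Q_i\cap\bigcap_{c\in C_j^-}B(c,1/\lambda),\qquad X_j=D_j\cap W_j.$$
For $j\le n$, let $Z_j=\frac12B\cup\{\pm p_1,\dots,\pm p_j\}\cup X_j$. Let $P_j$ be the intersection of all balls of radius at most $1/\lambda$ containing $Z_j$. Writing $s_j(w)$ for the maximizer of $\langle w,\cdot\rangle$ on $P_j$, put
$$C_j=C_j^-\cup\{s_j(w)-w/\lambda:\ w\in W_j,\ \|w\|=1\}.$$
All these sets are compact and centrally symmetric. The hard body is $\mathcal K=D_{n+1}$.

**Lemma 9.** *For $j\le n+1$, the body $D_j$ contains $\frac12B$ and $\pm p_1,\dots,\pm p_j$. For $j\le n$, we have $X_j\cap W_{j+1}\subseteq X_{j+1}$.*

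*Proof.* By (2), a ball recorded at stage $j$ contains $P_j$, and hence $\frac12B$. Thus every $c\in C_j^-$ has $\|c_{[j]}\|\le\eta/\lambda\le2\|a\|$.

We claim that a new center $c=s_j(w)-w/\lambda$ also has $\|c_{[j]}\|\le2\|a\|$. Every ball of radius $1/\lambda$ containing $Z_j$ contains $s_j(w)$. So $c$ minimizes $\langle w,c'\rangle$ subject to $\max_{z\in Z_j}\|c'-z\|^2\le\lambda^{-2}$. The origin is strictly feasible for this problem, and its optimality conditions give
$$c=\bar z-\tau w,\qquad\tau>0,$$
where $\bar z$ is a convex combination of points of $Z_j$ at distance $1/\lambda$ from $c$. In particular, $\tau=\|\bar z-c\|\le1/\lambda$.

Any of these points that lies in $\frac12B$ is a negative multiple of $c$. Moving it to the left-hand side only increases the coefficient of $c$. The other points have block $j$ of norm at most $\max\{\beta_j\|a\|,2\eta\}$. Therefore $\|c_{[j]}\|\le1.02\|a\|+\eta/\lambda\le2\|a\|$, proving the claim.

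A ball recorded at stage $j$ contains $\pm p_1,\dots,\pm p_j$. Each time its center is kept for another stage, Lemma 8(ii), applied to $\pm c$, shows that it contains the next pair. Together with Lemma 7, this proves the first assertion.

A point of $X_j$ lies in both $D_j$ and $P_j$, so it lies in $B(c,1/\lambda)$ for every $c\in C_j$. If it is also in $W_{j+1}$, Lemma 8(i) places it in $Q_{j+1}$. This proves the second assertion. ∎

It follows that $\mathcal K$ is $\lambda$-strongly convex, that $\frac12B\subseteq\mathcal K\subseteq2B$, and that $x^*=p_{n+1}$.

### 5.3 Each query reveals one block

Call coordinates $j+1,\dots,N$ of either copy of $\mathbb R^N$ a *$j$-tail*. Let $\mathcal G_j$ be the group of maps that fix $E_j$ pointwise and act orthogonally on each $j$-tail separately. By induction, all sets constructed at stage $j\le n$ are $\mathcal G_j$-invariant.

**Lemma 10.** *Let $j\le n$, and let $w\in W_j\cap\dots\cap W_{n+1}$ be a unit vector. Then:*

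*(i) $\gamma_{\mathcal K}(w)=\gamma_{D_j}(w)$, and the least-norm subgradient of $\gamma_{D_j}$ at $w$ belongs to $\partial\gamma_{\mathcal K}(w)$;*

*(ii) $s_j(w)$ maximizes $\langle w,\cdot\rangle$ on $\mathcal K$.*

*Proof.* For $i=1,2$, let $u_i$ be the $j$-tail of $w$ in copy $i$. If that tail is zero, use the last coordinate vector of that copy instead. Put $F=E_j+\operatorname{span}\{u_1,u_2\}$. Then $w\in F$, and $F\subseteq W_k$ for $j<k\le n+1$. The construction and Lemma 9 therefore give
$$Z_j\cap F\subseteq\mathcal K,\qquad\mathcal K\subseteq B(c,1/\lambda)\quad\text{for all }c\in C_j\cap F.\tag{7}$$

We use two consequences of invariance. First, reflection across $F$ belongs to $\mathcal G_j$ and fixes $w$. By uniqueness, both $s_j(w)$ and the least-norm subgradient $g$ lie in $F$. Second:

(∗) If $Y$ is $\mathcal G_j$-invariant, $x\in F$ and $z\in Y$, then some $z'\in Y\cap F$ has $\|z'-x\|\ge\|z-x\|$.

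Indeed, we can rotate each tail of $z$ onto the line through $u_i$, pointing away from the corresponding tail of $x$.

(i) The point $s=w/\gamma_{D_j}(w)$ lies in $X_j\cap F\subseteq\mathcal K$, and $\langle g,s\rangle=1$. Let $x\in\mathcal K$. Its projection $\Pi_Fx$ lies in every ball centered in $F$ that contains $x$. So it lies in $2B$, in $Q_1,\dots,Q_j$, and, by (7), in the balls centered in $C_j^-\cap F$. By (∗), it lies in all the balls centered in $C_j^-$.

Thus $\Pi_Fx\in D_j$, and $\langle g,x\rangle=\langle g,\Pi_Fx\rangle\le1$. Hence $g$ supports $\mathcal K$ at $s$, which proves (i).

(ii) Put $s=s_j(w)$. Since $s-w/\lambda\in C_j\cap F$, (7) gives $\langle w,x\rangle\le\langle w,s\rangle$ on $\mathcal K$. It remains to show $s\in\mathcal K$.

Take any ball of radius at most $1/\lambda$ containing $\mathcal K$. Its section by $F$ is $B(c',t)\cap F$ for some $c'\in F$ and $t\le1/\lambda$. By (7) and (∗), $B(c',t)$ contains $Z_j$, and hence contains $P_j\ni s$. As $s\in F$, the original ball contains $s$. Since $\mathcal K$ is an intersection of such balls, $s\in\mathcal K$. ∎

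*Proof of Theorem 6.* We first fix the oracles of $\mathcal K$. Given a nonzero query $w$, take the least $j\le n$ with $w\in W_j\cap\dots\cap W_{n+1}$ and answer as in Lemma 10, after adjusting scale and sign. If no such $j$ exists, or if $w=0$, return the valid answer of least norm.

Draw $U$ uniformly from $\mathcal G_0$, and use $U\mathcal K$ with the rotated oracles. The objective is unchanged, since $f\circ U=f$.

Fix the algorithm's random seed and consider a simulated run. At its $t$-th query $w_t$, take the least $j\le t$ with $U^{-1}w_t\in W_j\cap\dots\cap W_t$, and answer using $UD_j$ or $UP_j$. If there is no such $j$, answer zero. Call the output $w_{T+1}$.

By $\mathcal G_t$-invariance, the $t$-th answer depends on $U$ only through $U|_{E_t}$. Thus $w_t$ is determined by $U|_{E_{t-1}}$. For $t\le k\le n+1$, condition on $U|_{E_{k-1}}$. The image of the $k$-th basis vector of either copy is uniform on the unit sphere of a subspace of dimension $N-k+1$. Markov's inequality gives
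$$\Pr[U^{-1}w_t\notin W_k]\le\frac2{\eta^2(N-n)}.$$
Choose $N=n+\lceil4(T+1)(n+1)/\eta^2\rceil$. With probability at least $1/2$, we have $U^{-1}w_t\in W_k$ for all $t\le T+1$ and $t\le k\le n+1$. On this event the simulated and actual oracles select the same index $j$ at each query, so the two runs coincide.

Suppose also that $x=U^{-1}w_{T+1}$ is in $\mathcal K$. For the $T$ indices $T<k\le n$, we then have $|x_{1,k}|\le2\eta\le\xi_1/2$, whereas $x^*_{1,k}=\xi_1$. Therefore
$$\operatorname{err}(x)\ge\tfrac12\langle x-x^*,H(x-x^*)\rangle\ge\frac{T\xi_1^2}8\ge\frac{T\nu\delta}{16}=\frac1{3456}\min\Big\{\frac1T,\frac{\min\{\kappa,T\}}{1600^2\lambda^2T^5}\Big\}.$$
Averaging over the seed completes the proof. ∎

**The gauge oracle alone.** Take $\hat\kappa=\nu=1$, keep every $C_j$ empty, and discard $p_1,\dots,p_n$. The only estimate that may fail is $\|a\|^2\le\delta/(16\lambda)$, and it is no longer needed. The same argument shows that a gauge oracle alone leaves error $\Omega(LR^2/T)$ on this class.

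### 5.4 Related works

The $1/T$ barrier for an LMO is classical [J13, L13]. For strongly convex sets, Garber and Hazan [GH15] proved a $T^{-2}$ rate and asked about linear convergence. The closest results to ours are those of Grimmer and Liu [GL26] and Pokutta [P26a, P26b]. They establish the exponent 4 for an LMO, with [P26a, P26b] covering randomized algorithms. Their lower bounds do not allow separation queries, and [GL26] raises the relation between the LMO and gauge models as a direction for study. Methods based on the gauge alone are developed in [LG23].

Hiding a chain of coordinates by rotation is a standard technique [NY83, WS16]. The additional ingredient here is the alternating construction of Section 5.2, which makes one body reveal its coordinates slowly to both oracles.

## 6 Optimal linear rates

Now suppose $\mu>0$, and that $\phi=\gamma_{\mathcal K}^2$ is $\lambda_\phi$-strongly convex and $L_\phi$-smooth, with both constants known. Put $\chi=L_\phi/\lambda_\phi$. We take $R^2=2/\lambda_\phi$ and $r^2=2/L_\phi$.

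The LMO is again effective for large Lagrange multipliers, and the gauge for small ones. Balancing the two gives a fourth root.

**Theorem 11.** *For $0<\epsilon\le LR^2$, a deterministic algorithm reaches error $\epsilon$ with*
$$O\Big(\kappa\chi+\big(\sqrt\kappa+(\kappa\chi)^{1/4}\big)\log\frac{LR^2}\epsilon\Big)$$
*first-order, LMO and gauge calls in total.*

**Theorem 12.** *Let $\chi\ge36\kappa$. For every deterministic algorithm that knows $f$ and makes $T$ LMO and gauge calls, there is an instance in this class, with $f$ quadratic and $\mathcal K$ an ellipsoid, on which the output is infeasible or has*
$$\operatorname{err}\ge\frac{LR^2}{\kappa\chi}\exp\Big(-\frac{10(T+2)}{(\kappa\chi)^{1/4}}\Big).$$

The proofs are in Appendices A and B. When $\chi<36\kappa$, the coefficient of the logarithm in Theorem 11 is $O(\sqrt\kappa)$. For $\kappa\ge2$, this matches the unconstrained lower bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ [N04, Section 2.1.4]. Thus, for $\kappa\ge2$ and $\epsilon\to0$, the deterministic complexity is $\Theta\big((\sqrt\kappa+(\kappa\chi)^{1/4})\log(1/\epsilon)\big)$.

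**Related works.** The linear rate of Gauge Frank-Wolfe is stated in [WAL21] in the gauge norm, with strong convexity of $f$ measured relative to $\phi$. Read in the Euclidean norm, which is the setting of our theorems, its guarantee is at best $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ calls. The gauge methods of [LG23] also have a square-root dependence on conditioning. A fourth root is familiar from extended Krylov methods, which multiply by a matrix and by its inverse [DK98].

## Appendix A: Proof of Theorem 11

Let $\sigma(\theta)=\max_{x\in\mathcal K}\langle-\theta,x\rangle$, an $R$-Lipschitz function. Put
$$\sigma^*=\sigma(y^*)=-\langle y^*,x^*\rangle,\qquad\sigma_0=\sqrt{\frac{L\mu}{\lambda_\phi L_\phi}},\qquad\Delta_0=\frac\mu{4L_\phi}.$$
Frank-Wolfe finds $x_0\in\mathcal K$ of error at most $\Delta_0$ in $O(\kappa\chi)$ steps. Let $\theta$ be any convex combination of gradients at feasible points of error at most $\Delta_0$. By (1),
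$$|\sigma(\theta)-\sigma^*|\le R\sqrt{2L\Delta_0}=\sigma_0.\tag{8}$$
Compute $\sigma(\nabla f(x_0))$ with one LMO call.

**Case 1: $\sigma(\nabla f(x_0))\ge3\sigma_0$.** By (8), every such $\theta$ has $\sigma(\theta)\ge\sigma_0$. Its LMO answer $s$ satisfies $\theta=-\frac12\sigma(\theta)\nabla\phi(s)$, because $\langle\nabla\phi(s),s\rangle=2$. For $x\in\mathcal K$, strong convexity and $\phi(x)\le\phi(s)$ give
$$\langle\theta,x-s\rangle\ge\tfrac14\lambda_\phi\sigma_0\|x-s\|^2.$$
By induction, as in Corollary 2, all rounds of Algorithm 1 with $h=f$ and $m=\lambda_\phi\sigma_0/2$ are curved. Restarting it halves the error every $O(\sqrt{L/m})=O((\kappa\chi)^{1/4})$ rounds.

**Case 2: $\sigma(\nabla f(x_0))<3\sigma_0$.** Now $\sigma^*\le4\sigma_0$. Consider
$$\Phi=\max\{f,\ f+4\sigma_0(\phi-1)\}.$$
For any $x\in\mathbb R^d$, put $t=\max\{1,\gamma_{\mathcal K}(x)\}$ and $x'=x/t\in\mathcal K$. Then
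$$\begin{aligned}\Phi(x)-f(x^*)&\ge\langle y^*,x-x^*\rangle+\sigma^*(t-1)+\tfrac\mu2\|x-x^*\|^2\\&=t\langle y^*,x'-x^*\rangle+\tfrac\mu2\|x-x^*\|^2.\end{aligned}$$
Both terms are nonnegative, so $\min\Phi=f(x^*)$. The gauge is $1/r$-Lipschitz, which gives $\|x'-x\|\le R(t-1)\le\sqrt\chi\|x-x^*\|$. Hence
$$\operatorname{err}(x')\le\langle y^*,x'-x^*\rangle+\tfrac L2\|x'-x^*\|^2\le\kappa(1+\sqrt\chi)^2(\Phi(x)-\min\Phi).$$

For a maximum of finitely many $\mu$-strongly convex, $L'$-smooth functions, Nesterov's minimax scheme [N04, Section 2.3] guarantees
$$\Phi(x_k)-\min\Phi\le2\big(1-\sqrt{\mu/L'}\big)^k(\Phi(x_0)-\min\Phi),$$
using one value and gradient of each function per step. Here $L'/\mu=\kappa+4\sqrt{\kappa\chi}$. Removing the factor $2\kappa(1+\sqrt\chi)^2$ costs $O(\kappa\chi)$ additional steps. Since $\Delta_0\le LR^2$, the theorem follows. ∎

## Appendix B: Proof of Theorem 12

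By scaling, it suffices to take $L=1$ and any convenient $R$. Let $n=T+2$, and define $s\ge1$ by $(2+4s^2)^2\kappa=\chi$. On $\mathbb R^{2n}$, let $(Jv)_1=v_1$, $(Jv)_k=v_k-v_{k-1}$ for $2\le k\le n$, and $(Jv)_k=0$ otherwise. Then $\|J\|\le2$. For $x=(u,v)\in\mathbb R^{2n}\times\mathbb R^{2n}$, set
$$f(x)=\tfrac12\|u-e_1\|^2+\tfrac\mu2\|v\|^2,\qquad\psi(x)=\langle x,Ax\rangle=\|u-sJv\|^2+\mu\|v\|^2.$$
For $y=(p,q)$, the substitution $u'=u-sJv$ shows that
$$\langle y,A^{-1}y\rangle=\|p\|^2+\kappa\|q+sJ^\top p\|^2.$$
Thus both $A$ and $A^{-1}$ couple only neighboring indices. Also $\|A\|\le2+4s^2$ and $\|A^{-1}\|\le\kappa(2+4s^2)$.

Let $x^*=(u^*,v^*)$ minimize $f+\psi/2$, and take $\mathcal K=\{\psi\le\psi(x^*)\}$. Then $x^*$ minimizes $f$ on $\mathcal K$. Comparison with the origin gives $0<\psi(x^*)\le1$. Hence $\phi=\psi/\psi(x^*)$ satisfies our assumptions with ratio $\chi$ and $R^2=\psi(x^*)\sqrt{\kappa\chi}\le\sqrt{\kappa\chi}$.

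Eliminating $u$ shows that $v^*$ minimizes $\frac14\|e_1-sJv\|^2+\mu\|v\|^2$. Its first $n$ coordinates solve
$$v_{k-1}+v_{k+1}=(2+4\mu/s^2)v_k,$$
with the boundary conventions $v_0=1/s$ and $v_{n+1}=v_n$. Define $\vartheta>0$ by $2\cosh\vartheta=2+4\mu/s^2$. Then
$$v_k^*=\frac{\cosh(\vartheta(n+\frac12-k))}{s\cosh(\vartheta(n+\frac12))},\qquad v_n^*\ge\frac{e^{-\vartheta n}}s.$$
Since $\sqrt{\kappa\chi}/6\le\kappa s^2\le\sqrt{\kappa\chi}/4$, we have $\vartheta\le2/(s\sqrt\kappa)\le5(\kappa\chi)^{-1/4}$.

We choose the orthonormal bases of the two copies adaptively, keeping their first vectors fixed. This leaves $f$ and $\psi(x^*)$ unchanged. Treat the output as query $T+1$. On receiving query $t$, choose basis vector $t+1$ in each copy orthogonal to the earlier basis vectors and to the corresponding components of all queries so far. Dimension $2n$ leaves room for these choices.

Query $t$ then has zero coordinates $t+1,\dots,n$ in both copies. Its products with $A$ and $A^{-1}$, which determine both oracle answers, depend only on the basis vectors already chosen. So all answers are consistent with the final instance.

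The output has $v_n=0$. If it is feasible, (1) gives
$$\operatorname{err}\ge\frac{e^{-2\vartheta n}}{2\kappa s^2}\ge\frac{2e^{-2\vartheta n}}{\sqrt{\kappa\chi}}\ge\frac{R^2}{\kappa\chi}\exp\Big(-\frac{10(T+2)}{(\kappa\chi)^{1/4}}\Big).\qquad∎$$
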